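# The Cost of Implementable Stopping Criteria in the Proximal Point Algorithm for Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal proximal point algorithm for nuclear norm minimization converges linearly when the inverse of the KKT operator is Lipschitz continuous at the origin. Liu, Sun and Toh made its stopping criteria implementable by estimating an unknown optimal value through a projection onto the feasible set. We show that this replacement can increase the total work exponentially.

We consider linear equality constraints, a fixed proximal parameter, polynomially decreasing tolerances, and a warm-started gradient method with bounded steplengths for the sub-problems. Under the Lipschitz condition, the ideal criteria reach accuracy $\varepsilon$ with a number of singular value decompositions polylogarithmic in $1/\varepsilon$. The implementable criteria, with small enough tolerances, need $\Omega(1/\varepsilon)$ of them on one fixed $5\times15$ problem, and this order is sharp up to logarithms. The lower bound extends to every test that bounds the infeasibility by a function of the step and guarantees Rockafellar's relative criterion. On uniformly well conditioned problems of growing size, we prove a polynomial lower bound for all inner solvers that stay in the span of the computed gradients. Finally, we construct another implementable estimate that recovers the polylogarithmic bound.

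**Key words.** Nuclear norm minimization, proximal point method, stopping criteria, lower complexity bound, error bound.

**AMS subject classification.** 65K05, 90C22, 90C25, 90C60.

## 1 Introduction

We give $\Re^{n_1\times n_2}$ the trace inner product and put $n=\min\{n_1,n_2\}$. The Frobenius, nuclear and operator norms are written $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. Our subject is the nuclear norm minimization problem

$$\min\{\|X\|_*\ :\ X\in\mathcal F_P\},\qquad \mathcal F_P:=\{X:\mathcal AX=b\},\tag{1}$$

where $\mathcal A:\Re^{n_1\times n_2}\to\Re^m$ is linear and surjective. Its KKT operator is

$$\mathcal T_l(X,y)=\{(W-\mathcal A^*y,\ \mathcal AX-b)\ :\ W\in\partial\|X\|_*\}.$$

As in [13], $\mathcal T_l^{-1}$ is *Lipschitz continuous at the origin* if $\mathcal T_l$ has a unique zero $(\overline X,\overline y)$ and, for all small $w$, every point of $\mathcal T_l^{-1}(w)$ lies within a constant times $\|w\|$ of that zero.

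For a fixed $\lambda>0$, let $Z^+$ be the minimizer of $\|X\|_*+\|X-Z\|^2/(2\lambda)$ over $\mathcal F_P$. The primal proximal point algorithm (PPA) of Liu, Sun and Toh [9] computes $X^{k+1}\approx(X^k)^+$ by running a gradient method on a smooth dual sub-problem. Each gradient costs one singular value decomposition (SVD). The linear convergence of the algorithm rests on Rockafellar's relative criterion [13]:

$$\|X^{k+1}-(X^k)^+\|\le\delta_k\|X^{k+1}-X^k\|,\qquad \textstyle\sum_k\delta_k<\infty.\tag{2}$$

The natural test for (2) involves the unknown optimal value of the sub-problem. In [9, Remark 3.1] this value is bounded by projecting the trial point onto $\mathcal F_P$. The resulting test can be checked, and it preserves the rate of the outer iteration. We ask whether that rate can be improved to a comparable bound on the total number of SVDs.

Checkable criteria have since been studied more generally. Cui, Sun and Toh [1] obtained them for convex composite conic programs by bounding the inner residual by a multiple of the squared outer step. Eckstein and Silva [3] gave a relative error rule that does not pass through (2). Upper bounds on the total work of inexact augmented Lagrangian methods appear in [8, 14], and under an error bound in [10]. The lower bounds of Ouyang and Xu [12] concern problems that are themselves hard for first-order methods, and the sublinear example of Jiang [6] has no KKT error bound. We are not aware of an earlier lower bound on the cost of certifying (2) for a regular problem.

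We prove three results.

1. On one problem satisfying the Lipschitz condition, the implementable criteria of [9] with small tolerances force the warm-started gradient method with bounded steplengths to use $\Omega(1/\varepsilon)$ SVDs. So does every residual test that guarantees (2) (Theorem 4.1). For polynomially decreasing tolerances, the bound for the criteria of [9] is sharp up to logarithms, while the ideal criteria have polylogarithmic cost (Theorem 3.1).

2. No inner solver that stays in the span of its gradients removes the difficulty. On problems with uniformly bounded regularity constants, certifying one step of length $d$ by projection can take $\Omega(\min\{n,\ n^{1/4}\delta_k^{-1}d^{-1/2}\})$ SVDs (Theorem 4.2).

3. The loss comes from the test and not from (2). A different feasible point gives a test that is valid for every problem (1) and has polylogarithmic cost under the assumptions of Theorem 3.1 (Theorem 5.1).

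Our examples use the known fact that the Lipschitz condition can hold without strict complementarity or nondegeneracy; see [2] and [6, Example 4.4]. The second example also uses the classical chain construction [11, Section 2.1.2].

Section 2 collects properties of the sub-problems, and Section 3 describes the tests and proves the upper bounds. The lower bounds are in Section 4, the new test is in Section 5, and Section 6 discusses the scope of the results.

## 2 The inner sub-problems

Dividing $X$ and $b$ by $\lambda$ and multiplying the inner steplengths by $\lambda$ reduces the algorithm to the case $\lambda=1$, which we assume from now on. Let $\mathcal P$ be the proximal mapping of the nuclear norm. It replaces each singular value $\sigma$ by $(\sigma-1)_+$. For a center $Z$, define

$$X_Z(y)=\mathcal P(Z+\mathcal A^*y),\qquad r(y)=\mathcal AX_Z(y)-b,$$

$$h_Z(y)=\tfrac12\|X_Z(y)\|^2-\langle b,y\rangle-\tfrac12\|Z\|^2,\qquad F_Z(V)=\|V\|_*+\tfrac12\|V-Z\|^2 .$$

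By [9, Sections 2 and 4.1], $X_Z(y)$ minimizes $F_Z(V)-\langle y,\mathcal AV-b\rangle$, with value $-h_Z(y)$. The function $h_Z$ is convex, and its gradient $r$ is Lipschitz continuous with modulus $L=\|\mathcal A\|_2^2$.

The matrix $W=Z+\mathcal A^*y-X_Z(y)$ belongs to $\partial\|X_Z(y)\|_*$, so

$$\|X_Z(y)\|\ge\|\mathcal A^*y\|-\|Z\|-\sqrt n.\tag{3}$$

Hence the sublevel sets of $h_Z$ are bounded, uniformly for bounded $Z$ and $b$. Any minimizer $y^*$ satisfies $X_Z(y^*)=Z^+$. Put $e(y)=h_Z(y)-h_Z(y^*)$. Then

$$\tfrac12\|X_Z(y)-Z^+\|^2\le e(y)\le\langle r(y),y-y^*\rangle,\qquad \|r(y)\|\le\sqrt L\,\|X_Z(y)-Z^+\|.\tag{4}$$

The first inequality is [9, Proposition 3.1]. The others follow from convexity and $\mathcal AZ^+=b$.

With $X=X_Z(y)$, expanding the squares gives, for every $V$,

$$B_y(V):=F_Z(V)-\langle y,\mathcal AV-b\rangle+h_Z(y)=\|V\|_*-\langle W,V\rangle+\tfrac12\|V-X\|^2.\tag{5}$$

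The function $B_y$ is convex and nonnegative, and $B_y(X)=0$. By weak duality, $B_y(V)\ge e(y)$ for every $V\in\mathcal F_P$.

**Proposition 2.1.** *Let $(\overline X,\overline y)$ be a zero of $\mathcal T_l$. Then $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin if and only if, for every $M$, there is $\kappa$ such that*

$$\|X-\overline X\|+\|y-\overline y\|\le\kappa\big(\|W-\mathcal A^*y\|+\|\mathcal AX-b\|\big)\tag{6}$$

*for all $y$, all $X$ with $\|X\|_2\le M$, and all $W\in\partial\|X\|_*$.*

**Proof.** Let $\varrho$ be the sum in parentheses, and note that $\|\mathcal A^*y\|\le\sqrt n+\varrho$. Lipschitz continuity gives (6) for small $\varrho$. For the remaining $\varrho$, the left side is $O(1+\varrho)=O(\varrho)$.

Conversely, if $\varrho\le1/2$, then $y$ is bounded and $\|X\|_*=\langle W,X\rangle\le\frac12\|X\|+\|y\|(\|b\|+\frac12)$. Thus a single $M$ covers all such points. □

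The sub-problems inherit (6) only up to an additive term of the order of the outer step.

**Proposition 2.2.** *Suppose that (6) holds with $M\ge\max\{\|X_Z(y)\|_2,\|Z^+\|_2\}$, and let $d=\|Z^+-Z\|$. Then*

$$\|Z-\overline X\|\le(1+\kappa)d,\qquad\|y^*-\overline y\|\le\kappa d,\qquad \|y-y^*\|\le4\kappa d+2(\kappa+\kappa^2)\|r(y)\|.\tag{7}$$

**Proof.** The first two estimates follow from (6) at $(Z^+,y^*)$. At $(X_Z(y),y)$, (6) and (4) give

$$\|y-\overline y\|\le\kappa\Big(d+\|r(y)\|+\sqrt{2\|r(y)\|\,\|y-y^*\|}\Big)\le\kappa d+(\kappa+\kappa^2)\|r(y)\|+\tfrac12\|y-y^*\|.$$

Adding $\|y^*-\overline y\|\le\kappa d$ proves the third. □

## 3 The stopping criteria in three forms

**The Primal PPA.** Input $X^0$, $y^0$ and a test. For $k=0,1,\dots$:

*Step 1.* Set $Z=X^k$. Starting from $y^k$, minimize $h_Z$ until an iterate passes the test. Call that iterate $y^{k+1}$.

*Step 2.* Set $X^{k+1}=X_Z(y^{k+1})$.

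We write $\mathcal N(\varepsilon)$ for the number of SVDs used until an outer iterate satisfies $\|X^k-\overline X\|\le\varepsilon$. It is $+\infty$ if this never happens.

Except in Section 4.3, Step 1 uses the *gradient method* $y^{(j+1)}=y^{(j)}-\gamma_jr(y^{(j)})$. The steplength is either a constant in $(0,2/L)$ or is chosen by the Armijo rule with a fixed initial trial value. These are the rules (75) and (74) of [9]. For both, a step takes a bounded number of SVDs, and there are constants $\bar\gamma,c_0>0$, independent of $Z$ and $b$, such that

$$0<\gamma_j\le\bar\gamma,\qquad h_Z(y^{(j)})-h_Z(y^{(j+1)})\ge c_0\|r(y^{(j)})\|^2.\tag{8}$$

### 3.1 The ideal form and the projection form

Given positive summable sequences $\{\varepsilon_k\}$ and $\{\delta_k\}$, consider tests of the form

$$G(y)\le\tfrac12\min\{\varepsilon_k,\ \delta_k\|X_Z(y)-Z\|\}^2.\tag{9}$$

The *ideal test* takes $G=e$. The *projection test* takes

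$$G(y)=\hat e(y):=B_y(\widehat X),\qquad \widehat X=\Pi_{\mathcal F_P}(X_Z(y))=X_Z(y)-\mathcal A^*(\mathcal A\mathcal A^*)^{-1}r(y).$$

These are the criteria (44) and (46) of [9], respectively. By (4), any test (9) with $G\ge e$ implies (2). From (5) we also have

$$\hat e(y)\le2\sqrt n\,\|\widehat X-X_Z(y)\|+\tfrac12\|\widehat X-X_Z(y)\|^2.\tag{10}$$

**Theorem 3.1. (Upper Bounds)** *Assume that $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin. Let $\varepsilon_k=\delta_k=\delta(k+1)^{-\nu}$ with $0<\delta\le1/2$ and $\nu>1$. Then, as $\varepsilon\downarrow0$,*

$$\mathcal N(\varepsilon)=O\big(\log^{2\nu+1}(1/\varepsilon)\big)\quad\text{for the ideal test},$$

$$\mathcal N(\varepsilon)=O\big(\varepsilon^{-1}\log^{2\nu}(1/\varepsilon)\big)\quad\text{for the projection test}.$$

**Proof.** Constants below may depend on the problem and the run, but not on $k$ or $\varepsilon$. We may assume that no $X^k$ equals $\overline X$, so that $d_k:=\|(X^k)^+-X^k\|>0$. If $G\ge e$ and

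$$G(y)\le\delta_k^2\min\{d_k,1\}^2/8,\tag{11}$$

then (4) gives $\|X_Z(y)-Z\|\ge d_k/2$, and the test is passed. In particular, every inner loop terminates.

By [9, Theorem 3.2], under the Lipschitz condition and the ideal test we have $X^k\to\overline X$, and $\|X^{k+1}-\overline X\|\le\eta\|X^k-\overline X\|$ for some $\eta<1$ and all large $k$. This also applies to any test with $G\ge e$. Let $K$ be the first index with $\|X^K-\overline X\|\le\varepsilon$. In view of (7),

$$K=O(\log(1/\varepsilon)),\qquad\sum_{k<K}d_k^{-1}=O(1/\varepsilon).\tag{12}$$

By (3) and (8), all outer and inner iterates are bounded, so (7) holds with one $\kappa$. Fix $k$ and write $d=d_k$, $e_j=e(y^{(j)})$ and $r_j=r(y^{(j)})$. By (4) and (7),

$$e_j\le C\|r_j\|(d+\|r_j\|),\qquad\|r_j\|^2\le2Le_j .$$

While $\|r_j\|\ge d$, (8) shows that $e_j$ decreases by a fixed factor per step. Hence there is $j_0=O(1+\log_+(1/d))$ with $\|r_{j_0}\|\le d$ and $e_{j_0}\le2Cd^2$.

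From then on $\|r_j\|=O(d)$, so $e_j=O(d\|r_j\|)$ and $e_j-e_{j+1}\ge c\,e_j^2/d^2$. Thus $e_{j_0+j}=O(d^2/j)$. Summing (8) over the next $j$ steps, we find an index $i\le j_0+2j$ with

$$e_i=O(d^2/j),\qquad\|r_i\|=O(d/j).\tag{13}$$

For $G=e$, (11) therefore holds with $j=O(\delta_k^{-2})$. For $G=\hat e$, (10) shows that it holds with $j=O(\delta_k^{-2}d_k^{-1})$. Summing over $k<K$ and using (12) completes the proof. □

### 3.2 The residual form

A *residual test* accepts $y$ when

$$\operatorname{dist}(X_Z(y),\mathcal F_P)\le\omega_k(\|X_Z(y)-Z\|),$$

where $\omega_k$ is an arbitrary function chosen independently of the problem. We call the test *sound* if it implies $\|X_Z(y)-Z^+\|\le\delta_k\|X_Z(y)-Z\|$ for every problem (1) and all $Z$ and $y$. The next result shows that a sound test must involve the square of the step.

**Proposition 3.1.** *Every sound residual test satisfies $\omega_k(s)<2\delta_k^2s^2$ for $0<s\le1/\delta_k$.*

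**Proof.** Put $\beta=\delta_ks$ and $\zeta=s/\sqrt2$. In $\Re^{3\times3}$ impose

$$X_{11}+X_{22}=2,\qquad\beta(X_{11}-X_{22})+X_{33}=2\beta^2,$$

and take $Z=\operatorname{diag}(1+\zeta,1+\zeta,0)$. For $y=(1-\zeta,0)$ we get $X_Z(y)=\operatorname{diag}(1,1,0)$. This point is at distance $s$ from $Z$ and at distance less than $2\beta^2$ from $\mathcal F_P$.

For $y^*=(1-\zeta,1)$ we get the feasible point $\operatorname{diag}(1+\beta,1-\beta,0)$, which is therefore $Z^+$. Since $\|X_Z(y)-Z^+\|=\sqrt2\,\delta_ks$, a sound test must reject $y$. □

## 4 Lower bounds

### 4.1 Two examples

Fix integers $N,R\ge1$. The matrix $X$ has $4N+NR$ rows. The diagonal of its leading $4N\times4N$ block holds variables $\alpha_i,x_i,p_i,q_i$ for $1\le i\le N$, with $\alpha_1$ first. Each of the following scalars occupies a further column of its own:

- $v_i$, placed in the row of $\alpha_i$;
- $u_i$, placed in a row specified below;
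- $z_{jl}$ for $1\le j<l\le4N$, placed in the first row;
- the components of $g_{ij}\in\Re^3$ for $1\le j\le R$, each vector $g_{ij}$ being placed in a different one of the last $NR$ rows.

The unnamed entries of $X$ are also variables. With $u_{N+1}:=0$, the constraints are

$$\begin{pmatrix}\alpha_i+x_i+p_i+q_i\\ v_i-x_i-4p_i-4q_i-\mathbf 1_{\{i=1\}}u_1\\ p_i-q_i+u_i-u_{i+1}\end{pmatrix}+\frac1{4\sqrt R}\sum_{j=1}^Rg_{ij}=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad 1\le i\le N,\tag{14}$$

together with the auxiliary equations $X_{jl}=z_{jl}$ for $1\le j<l\le4N$.

**Example 4.1.** *Take $N=R=1$ and place $u_1$ in the row of $x_1$. Then $X$ is $5\times15$ and $m=9$.*

**Example 4.2.** *Take any $N$ and $R$, and place each $u_i$ in the row of $\alpha_i$.*

In both examples $\mathcal A\mathcal A^*\succeq I/16$, and the absolute row sums of $\mathcal A\mathcal A^*$ are bounded by an absolute constant. The auxiliary equations are orthogonal to those in (14).

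Let $y_i=(\sigma_i,a_i,t_i)$ be the multiplier of (14), and put $t_0:=a_1$. The corresponding entries of $\mathcal A^*y$ are:

| position | $\alpha_i$ | $v_i$ | $x_i$ | $u_i$ | $p_i$ | $q_i$ | $g_{ij}$ |
|---|---|---|---|---|---|---|---|
| entry | $\sigma_i$ | $a_i$ | $\sigma_i-a_i$ | $t_i-t_{i-1}$ | $\sigma_i-4a_i+t_i$ | $\sigma_i-4a_i-t_i$ | $y_i/(4\sqrt R)$ |

Let $\overline X$ have $\alpha_i=1$ and all other entries zero. Let $\overline y$ have $y_i=(1,0,0)$ and zero auxiliary multipliers. Then $\overline W:=\mathcal A^*\overline y=\operatorname{diag}(I_{4N},\overline G)$ with $\|\overline G\|_2\le1/4$, and $(\overline X,\overline y)$ is a zero of $\mathcal T_l$.

**Proposition 4.1.** *In both examples, (6) holds with $\kappa$ depending only on $M$. In particular, $\mathcal T_l^{-1}$ is Lipschitz continuous at the origin.*

**Proof.** Let $D$ be the left side of (6), let $\varrho$ be the sum in parentheses, and put $\eta=\varrho+\sqrt{\varrho D}$. Implied constants depend only on $M$, and indexed families are measured in the Euclidean norm. We have

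$$\big(\|X\|_*-\langle\overline W,X\rangle\big)+\big(N-\langle W,\overline X\rangle\big)=\langle W-\mathcal A^*y,X-\overline X\rangle+\langle y-\overline y,\mathcal AX-b\rangle\le\varrho D,\tag{15}$$

and both terms on the left are nonnegative.

Every row of $W$ has norm at most one. The second term of (15) therefore shows that the rows of $W-\overline W$ containing the $\alpha_i$ have total squared norm at most $2\varrho D$. Reading off these rows of $\mathcal A^*y$, we see that $(\sigma_i-1)$, $(a_i)$ and the auxiliary multipliers are $O(\eta)$. The entries of $W$ at $p_i$ and $q_i$ are at most one, so $(t_i)$ is $O(\eta)$ as well.

Let $X=U\Sigma V^T$ be an SVD, and split $U=(U_1;U_2)$ and $V=(V_1;V_2)$ after row $4N$. Summing over the singular pairs gives

$$\|X\|_*-\langle\overline W,X\rangle\ge\tfrac14\Big(\|(U_1-V_1)\Sigma^{1/2}\|^2+\|U_2\Sigma^{1/2}\|^2+\|V_2\Sigma^{1/2}\|^2\Big).$$

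Consequently $\|X-\operatorname{diag}(U_1\Sigma U_1^T,0)\|^2\le4M\varrho D$. So the entries outside the leading block, the skew part of that block, and the negative part of its diagonal are all $O(\eta)$.

The second equations in (14) now give $(x_i+4p_i+4q_i)=O(\eta)$, and hence $(x_i,p_i,q_i)=O(\eta)$. The first equations give $(\alpha_i-1)=O(\eta)$. The auxiliary equations control the off-diagonal entries of the leading block. Thus $D=O(\varrho+\sqrt{\varrho D})$, which implies $D=O(\varrho)$. □

Let $\mathcal D$ be the space of matrices whose only nonzero entries are among $\alpha_i,x_i,p_i,q_i,v_i,u_i,g_{ij}$. Let $\mathcal Y$ be the space of multipliers whose auxiliary components vanish. The rows of a matrix in $\mathcal D$ have disjoint supports. Its nuclear norm is therefore the sum of its row norms, and $\mathcal P$ maps each row $w$ to $(1-1/\|w\|)_+w$.

If $Z\in\mathcal D$ and $y\in\mathcal Y$, then $X_Z(y)\in\mathcal D$ and $r(y)\in\mathcal Y$. All points in the rest of this section lie in these spaces.

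**Proposition 4.2.** *If every $g$-row of $Z+\mathcal A^*y$ has norm at most $1/2$, then $\sqrt R\,\|r(y)\|_1\le C\hat e(y)$ for an absolute constant $C$.*

**Proof.** Let $\mu=(\mathcal A\mathcal A^*)^{-1}r(y)\in\mathcal Y$. The $g$-rows of $X_Z(y)$ vanish, so those of $\widehat X$ equal $-\mu_i/(4\sqrt R)$. Those of $W$ have norm at most $1/2$. Every row contributes a nonnegative amount to $\|\widehat X\|_*-\langle W,\widehat X\rangle$, so (5) gives $\hat e(y)\ge(\sqrt R/8)\sum_i\|\mu_i\|$. Finally, $\|r(y)\|_1=\|\mathcal A\mathcal A^*\mu\|_1=O(\|\mu\|_1)$. □

We next compute some exact proximal steps. Let $X[\tau]$ be the feasible matrix with $\alpha_i=1-\tau$, $v_i=x_i=\tau$ and all other entries zero. Put $\rho(w)=\sqrt{(1-w)^2+w^2}$. For $\tau>0$, let $w=\psi(\tau)$ solve

$$3(\tau-w)=1+\rho'(w).\tag{16}$$

Since $\rho$ is convex and $\rho'(0)=-1$, the function $\psi$ is increasing and 1-Lipschitz, and $0<\psi(\tau)<\tau$.

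**Proposition 4.3.** *Let $0<\tau\le1/4$ and $w=\psi(\tau)$.*

*(i) In both examples, $X[\tau]^+=X[w]$ and $\tau/2\le w\le3\tau/4$. The sub-problem has a minimizer $y[\tau]$ with $y_i=(\sigma,a,a)$, where $\tau/4\le a\le1/4$ and $\sigma=1-(\tau-w)+a$. As $\tau\downarrow0$,*

$$w=\tfrac34\tau+O(\tau^2),\qquad y_i=(1,0,0)+\tfrac\tau4(1,2,2)+O(\tau^2).$$

*(ii) In Example 4.1, the center $Z=0$ has $Z^+=X[\psi(1/3)]$, and $1/6\le\psi(1/3)<1/4$.*

*(iii) In Example 4.1 there is $\theta\in(0,1/8]$, independent of $\tau$, with the following property. If $Z\in\mathcal D$ and $\eta:=\|Z-X[\tau]\|\le\theta\tau$, then $Z^+=X[w']$ with $|w'-w|\le\eta$, and $h_Z$ has a minimizer within $O(\eta)$ of $y[\tau]$.*

**Proof.** First let $N=1$. Let $Z$ have entries $\alpha,v,x,u$, and suppose that $\tau_Z:=(1-\alpha+v+x)/3>0$. With $w=\psi(\tau_Z)$, define $y$ by

$$(\sigma,a)=\big(1+1/\rho(w)\big)(1-w,w)-(\alpha,v),\qquad t=a-u.\tag{17}$$

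Equation (16) gives $x+\sigma-a=1+w$. Hence $X_Z(y)=X[w]$, provided that the $p$-, $q$- and $g$-rows of $Z+\mathcal A^*y$ have norm at most one. In that case $r(y)=0$, so $y$ is a minimizer and $Z^+=X[w]$. It remains to check this proviso.

Since $1+\rho'(1/4)=1-2/\sqrt{10}>1/4$, we have $w<1/4$ whenever $\tau_Z\le1/3$. In this range write $(\cos\vartheta,\sin\vartheta)=(1-w,w)/\rho(w)$. Then

$$w\le\sin\vartheta\le\tfrac43w,\qquad\sin\vartheta<\tfrac13,\qquad\tau_Z-w=\tfrac13(1-\cos\vartheta+\sin\vartheta)\in\big[\tfrac13\sin\vartheta,\ \tfrac49\sin\vartheta\big].$$

It follows that $\tau_Z/2\le w\le3\tau_Z/4$.

For $Z=X[\tau]$ we get $a=\sin\vartheta-(\tau-w)\in[\tau/4,1/4]$. The $p$- and $q$-entries are $1-(\tau-w)-3a\pm a$, which lie in $[-1/8,\ 1-\tau/2]$. The $g$-rows have norm at most $1/2$. For general $N$, use this $y_i$ for every $i$. The expansions follow from $1+\rho'(w)=w+O(w^2)$. This proves (i).

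Part (iii) follows from these margins, since (17) is Lipschitz continuous in $Z$ and $|\tau_Z-\tau|\le\eta$.

For $Z=0$ we have $\tau_Z=1/3$, $3w=\cos\vartheta-\sin\vartheta$ and $a=w+\sin\vartheta$. The $p$- and $q$-entries are $1-w-2\sin\vartheta$ and $1-\cos\vartheta-3\sin\vartheta$. Both lie in $(-1,1)$, and $\|y\|<4$. This proves (ii). □

### 4.2 The gradient method

**Theorem 4.1. (Lower Bound on a Fixed Problem)** *There is $\bar\delta>0$ with the following property. Apply the primal PPA with the gradient method to Example 4.1, starting from $(X^0,y^0)=(0,0)$, with summable tolerances $\delta_k\le\bar\delta$. If the projection test or any sound residual test is used, then*

$$\mathcal N(\varepsilon)\ge\frac1{8\bar\gamma\,\varepsilon}\qquad\text{for all sufficiently small }\varepsilon>0 .$$

**Proof.** We drop the index $i=1$ and proceed in four steps.

*Step 1: the outer iterates.* Both kinds of test imply (2). For $\bar\delta\le1/2$ this gives

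$$\|X^{k+1}-(X^k)^+\|\le2\delta_k\|(X^k)^+-X^k\|.$$

If $\bar\delta$ is small enough, Proposition 4.3 and induction yield numbers $\tau_k\in(0,1/4)$, $k\ge1$, such that

$$(X^{k-1})^+=X[\tau_k],\qquad\|X^k-X[\tau_k]\|\le C\delta_{k-1}\tau_k\le\theta\tau_k,\qquad\tfrac38\tau_k\le\tau_{k+1}\le\tfrac78\tau_k .$$

No outer iterate equals $\overline X$. If some inner loop fails to terminate, the theorem is therefore trivial, so assume that all terminate.

Put $\Delta=\Delta_k=\tau_k/4$. Since $\delta_k\to0$, Proposition 4.3 gives $\Delta_{k+1}/\Delta_k\to3/4$ and, for $Z=X^k$,

$$Z=X[4\Delta]+o(\Delta),\qquad Z^+=X[3\Delta]+o(\Delta),\qquad y^*=\overline y+\Delta(1,2,2)+o(\Delta).$$

*Step 2: the sub-problem at scale $\Delta$.* Write $y=\overline y+\Delta\big((1,2,2)+\xi\big)$. By (4) and (7), $\xi$ is bounded whenever $\|X_Z(y)-Z^+\|=O(\Delta)$. We apply $\mathcal P$ row by row. Uniformly for bounded $\xi$, and for large $k$, the matrix $X_Z(y)$ has $g=0$ and

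$$\begin{aligned}
\alpha&=1+\Delta(-3+\xi_1+o(1)), & v&=\Delta(3+\xi_2/2+o(1)),\\
x&=\Delta\big((3+\xi_1-\xi_2)_++o(1)\big), & u&=\Delta^2\big((3+\xi_1-\xi_2)_+(\xi_3-\xi_2)+o(1)\big),\\
p&=\Delta(\xi_1-4\xi_2+\xi_3-5+o(1))_+, & q&=\Delta(\xi_1-4\xi_2-\xi_3-9+o(1))_+ .
\end{aligned}\tag{18}$$

The third component of the gradient is $r_3=u+p-q$.

*Step 3: the accepted multiplier.* Let $y=y^{k+1}$. By (2), $X_Z(y)-Z^+=o(\Delta)$. Hence $\xi$ is bounded, and (18) gives $\xi_1,\xi_2\to0$. Moreover, $r(y)=o(\Delta^2)$. This follows from Proposition 4.2 for the projection test, and from Proposition 3.1 for a sound residual test.

Now $u=\Delta^2(3\xi_3+o(1))$. For large $k$, if $p>0$ then $\xi_3>4$, so that $q=0$ and $u>0$. If $q>0$ then $\xi_3<-8$, so that $p=0$ and $u<0$. In all cases $|r_3|\ge|u|$, and thus $\xi_3\to0$.

The $k$th inner loop therefore ends at $\xi=o(1)$. Applying the same fact at $k-1$ shows that it starts at $\xi=\frac13(1,2,2)+o(1)$.

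*Step 4: the number of inner steps.* At the starting point $p=q=0$, so (4) and (18) give

$$e(y)\le\langle X_Z(y)-Z^+,\mathcal A^*(y-y^*)\rangle=\Delta^2\big(\xi_1^2+\tfrac12\xi_2^2+(\xi_1-\xi_2)^2+o(1)\big)=\big(\tfrac49+o(1)\big)\Delta^2 .$$

The gradient method decreases $e$. Hence every inner iterate satisfies $\|X_Z(y)-Z^+\|^2\le(\frac89+o(1))\Delta^2$. In particular, its $\xi$ is bounded, $3+\xi_1-\xi_2>0$, and

$$\xi_1^2+(\xi_2/2)^2+(\xi_1-\xi_2)^2\le\tfrac89+o(1).$$

By the Cauchy–Schwarz inequality, for large $k$,

$$\xi_1-4\xi_2=-2\xi_1-2(\xi_2/2)+3(\xi_1-\xi_2)\le\sqrt{17\cdot\tfrac89}+o(1)<3.9 .$$

Consequently, as long as $\xi_3\in[1/3,1]$, (18) gives $p=q=0$ and $|r_3|=|u|\le12\Delta^2$. A gradient step from such a point changes $\xi_3$ by at most $12\bar\gamma\Delta$.

But $\xi_3$ starts at $2/3+o(1)$, and it must leave $[1/3,1]$ before the loop ends. For large $k$ this takes at least $1/(40\bar\gamma\Delta_k)$ steps.

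Finally, $\|X^{k+1}-\overline X\|=(3\sqrt3+o(1))\Delta_k$. If $X^{k+1}$ is the first outer iterate within a small distance $\varepsilon$ of $\overline X$, then $k$ is large and $\Delta_k\le\varepsilon/5$. This proves the theorem. □

**Remark 4.1.** Take the tolerances of Theorem 3.1 with $\delta\le\bar\delta$. On Example 4.1, Step 1 shows that the outer errors decrease with asymptotic ratio $3/4$ under both the ideal test and the projection test. The cost is polylogarithmic under the first and $\varepsilon^{-1+o(1)}$ under the second.

The reason is that $X^k$ has a singular value of order $\Delta_k$, which gives $h_Z$ a curvature of that order in one direction. An error of order $\Delta_k$ in this direction contributes only $O(\Delta_k^3)$ to the true gap. It contributes order $\Delta_k^2$ to the computed estimate, which is too much for the test.

### 4.3 General first-order methods

By a *first-order method* we mean any rule whose query points and output satisfy

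$$y^{(j)}\in\operatorname{span}\{y^{(0)},r(y^{(0)}),\dots,r(y^{(j-1)})\}.$$

This allows unbounded steplengths, acceleration and nonlinear conjugate gradients. The next lower bound holds even when the method starts at the optimal multiplier $\overline y$ of (1).

**Theorem 4.2. (Lower Bound for First-Order Methods)** *There are absolute constants $c,C,\kappa>0$ with the following property. For every integer $n\ge5$, every $\delta\in(0,1/2]$ and every $d\in(0,c]$, there are a problem (1) with at most $n$ rows and a feasible center $Z$ with $\|Z^+-Z\|=d$ such that, for $\varepsilon_k=\delta_k=\delta$ and $y^{(0)}=\overline y$:*

*(i) the singular values of $\mathcal A$ lie in $[1/4,C]$, and (6) holds with $M=2$ and the constant $\kappa$;*

*(ii) the gradient method with steplength $1/L$ passes the ideal test within $C\delta^{-2}$ steps;*

*(iii) every first-order method needs at least $\lfloor c\min\{n,\ n^{1/4}\delta^{-1}d^{-1/2}\}\rfloor$ gradients to pass the projection test.*

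*The same statement holds for sound residual tests, with the factor $n^{1/4}$ deleted.*

**Proof.** Let $N$ be the integer in (iii), with $c\le1/5$ to be chosen. If it is zero, take $N=1$; then only (i) and (ii) need proof. Use Example 4.2 with $R=\lfloor n/N\rfloor-4\ge n/(6N)$. Implied constants below do not depend on $c$.

Choose $\tau\le1/4$ so that $Z=X[\tau]$ has $\|Z^+-Z\|=\sqrt{3N}(\tau-\psi(\tau))=d$. Then $d$ is comparable to $\sqrt N\tau$, and $\|Z-\overline X\|\le4d$. Part (i) was established in Section 4.1. Since $\|\overline y-y^*\|\le\kappa d$, the standard estimate $e(y^{(j)})=O(L\|y^{(0)}-y^*\|^2/j)$ and (11) give (ii).

For (iii), suppose that $t_i=0$ for all $i>j$. Then $X_Z(y)$ has $u_i=0$, $p_i=q_i$ and vanishing third components of the $g_{il}$ for all $i>j+1$. The $t_i$-components of $r(y)$ therefore vanish for $i>j+1$. By induction, $y^{(j)}$ has $t_N=0$ whenever $j<N$. We show that no $y\in\mathcal Y$ with $t_N=0$ is accepted.

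Suppose that such a $y$ is accepted, and put $X=X_Z(y)$. By (2), $\|X-Z\|\le2d$ and $\|X-Z^+\|\le d$. By (7), $\|y-y^*\|+\|y-\overline y\|=O(d)$. For small $c$, the hypothesis of Proposition 4.2 thus holds, and the $g$-rows of $X$ vanish.

The projection test now gives $\|r(y)\|_1=O(\delta^2d^2/\sqrt R)$. By Proposition 3.1, a sound residual test gives $\|r(y)\|_1=O(\sqrt N\delta^2d^2)$. With the respective choice of $N$, both bounds imply

$$\|r(y)\|_1=O(c^2\tau/N).\tag{19}$$

It follows from (4) that $\|X-Z^+\|=O(c\tau)$. The rows of $X$ containing the $\alpha_i$ then have norm at least $1/2$. On such rows the inverse of $\mathcal P$ is $w\mapsto(1+1/\|w\|)w$. With $\sigma$ and $a$ as in Proposition 4.3(i), we obtain

$$\sigma_i=\sigma+O(c\tau),\qquad a_i=a+O(c\tau),\qquad|t_i-t_{i-1}|\le3|u_i| .$$

Recall that $a\ge\tau/4$ and $\sigma-4a=1-(\tau-\psi(\tau))-3a$. For small $c$ we therefore have $t_0=a_1>a/2$, and $p_i=q_i=0$ whenever $|t_i|\le a/2$.

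Let $j$ be the largest index with $|t_j|>a/2$, so that $0\le j<N$. For $i>j$, the third residual in (14) equals $u_i-u_{i+1}$. Summing from $i$ to $N$ gives $|u_i|\le\|r(y)\|_1$. Hence, by (19),

$$\frac\tau8<|t_j|\le\sum_{i>j}|t_i-t_{i-1}|\le3N\|r(y)\|_1=O(c^2\tau).$$

This is a contradiction for small $c$. □

**Remark 4.2.** The term $n^{1/4}\delta^{-1}d^{-1/2}$ cannot be increased. For a convex function with $L$-Lipschitz gradient, $j$ steps of Nesterov's method [11] give a gap $O(L\|y^{(0)}-y^*\|^2/j^2)$. From a gap $e$, $j$ steps of the method of Kim and Fessler [7] give a squared gradient norm $O(Le/j^2)$. Under (i), running one after the other from a point within $O(d)$ of $y^*$ yields $\|r\|=O(d/j^2)$. By (10) and (11), the projection test is then passed with $j=O(n^{1/4}\delta^{-1}d^{-1/2})$.

## 5 An implementable criterion of polylogarithmic cost

By (5), any feasible point gives an upper bound on $e(y)$. The projection gives a bound of order $\|r(y)\|$. We now construct a feasible point that gives a bound of order $s\|r(y)\|$, where $s=\|X_Z(y)-Z\|$. The idea of repeatedly halving a residual goes back to Graves [5]. The use of convex combinations resembles von Neumann's algorithm as analyzed in [4].

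**The Restoration Procedure.** Input $y$ with $0<\|r(y)\|\le s$. Set $Y_0=X_Z(y)$ and $i=0$.

*Step 1.* Put $r_i=\mathcal AY_i-b$. If $\|r_i\|\le s\|r(y)\|$, return $\tilde e(y)=B_y(\Pi_{\mathcal F_P}(Y_i))$.

*Step 2.* Put $b_i=b-sr_i/\|r_i\|$. Starting from $y$, run the gradient method on the sub-problem with $b_i$ in place of $b$. Stop at the first $y'$ for which $V_i=X_Z(y')$ satisfies $\|\mathcal AV_i-b_i\|\le s/2$.

*Step 3.* Set $Y_{i+1}=(Y_i+\pi_iV_i)/(1+\pi_i)$, where $\pi_i=\|r_i\|/s$. Increase $i$ and return to Step 1.

For every problem (1), Step 2 terminates by (8). Moreover,

$$r_{i+1}=\pi_i(\mathcal AV_i-b_i)/(1+\pi_i),$$

so $\|r_{i+1}\|\le\|r_i\|/2$. The procedure thus stops after $O(1+\log_+(1/s))$ rounds, and it returns $\tilde e(y)\ge e(y)$.

The *restored test* applies the projection test at every inner iterate. In addition, it calls the procedure the first time that $\|r(y)\|/s\le1$ in the current inner loop. It calls the procedure again whenever this ratio is at most half its value at the previous call. After each call it checks (9) with $G=\tilde e$. The test uses no error bound constant.

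**Theorem 5.1. (Polylogarithmic Complexity)** *For every problem (1), the restored test implies the ideal test. Under the assumptions of Theorem 3.1, the primal PPA with the restored test satisfies $\mathcal N(\varepsilon)=O(\log^{2\nu+1}(1/\varepsilon))$, including the SVDs spent on restoration.*

**Proof.** The first assertion follows from $\hat e\ge e$ and $\tilde e\ge e$. Hence (12) and (13) remain valid. By (3), all points below lie in a fixed bounded set, so (7) applies with one $\kappa$.

Consider one call, and let $d=\|Z^+-Z\|$. By (4) and (7), $d\le s+O(\sqrt{s(d+s)})$, so $d=O(s)$.

A minimizer $y''$ of the modified sub-problem in Step 2 has $\|r(y'')\|=s$, where $r$ is still defined with $b$. The point $y'$ has $\|r(y')\|\le3s/2$. By (7), the points $y$, $y'$ and $y''$ are all within $O(s)$ of $y^*$.

The modified gradient at $y$ has norm at most $2s$, so the initial gap in Step 2 is $O(s^2)$. Every step before stopping lowers that gap by at least $c_0s^2/4$. Step 2 therefore takes $O(1)$ SVDs.

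Since $V_i$ minimizes $F_Z(V)-\langle y',\mathcal AV\rangle$, we have

$$B_y(V_i)\le\langle y'-y,\ \mathcal A(V_i-X_Z(y))\rangle=O(s^2).$$

Convexity and nonnegativity give $B_y(Y_{i+1})\le B_y(Y_i)+\pi_iB_y(V_i)$. Also $B_y(Y_0)=0$ and $\sum_i\pi_i\le2\|r(y)\|/s$. Thus $B_y(Y_i)=O(s\|r(y)\|)$ for every $i$.

The final projection moves $Y_i$ by $O(s\|r(y)\|)$, and $B_y$ is Lipschitz continuous on bounded sets. Hence

$$\tilde e(y)=O(s\|r(y)\|).$$

Since $s$ is bounded, there is $c_1\in(0,1]$ such that a call succeeds whenever $\|r(y)\|/s\le c_1\delta_k^2$. So there are $O(1+\log(1/\delta_k))$ calls in the $k$th inner loop.

By (4) and (13), the ratio falls below $c_1\delta_k^2/2$ within $O(\log_+(1/d_k)+\delta_k^{-2})$ steps. If the loop has not ended by then, a call is made and succeeds. For $k<K$, each call costs $O(\log(1/\varepsilon))$ SVDs. The total cost is therefore

$$\sum_{k<K}O\big(\delta_k^{-2}+\log(k+2)\log(1/\varepsilon)\big)=O\big(\log^{2\nu+1}(1/\varepsilon)\big).\qquad\square$$

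## 6 Conclusions and discussions

We have studied the primal PPA for (1) with a fixed parameter, polynomially decreasing tolerances and the warm-started gradient method. Under the Lipschitz condition on $\mathcal T_l^{-1}$, the worst-case cost of the implementable criteria of [9] is $\varepsilon^{-1+o(1)}$ SVDs. Their linear outer rate thus cannot be improved to a polylogarithmic bound on the work, and neither can that of any sound residual test. Such a bound becomes available once the projection is preceded by the restoration procedure.

These results have a definite scope. Our examples are not strictly complementary, and they are not matrix completion problems. They do not contradict the experiments in [9], which use a looser inner tolerance. The growing trial steplength of [9, Remark 4.1] is covered by Theorem 4.2 but not by Theorem 4.1. We make no claim about second-order inner solvers, about rules such as [3] that avoid (2), or about the dual and primal-dual forms in [9].

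Two questions remain. One is the exact cost of the dual form, whose test rescales a multiplier instead of projecting a matrix. The other is whether Theorem 4.1 holds for a matrix completion problem.

## References

[1] Cui, Y., Sun, D.F. and Toh, K.C., *On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming*, Math. Program. 178 (2019), 381–415.

[2] Ding, C., Sun, D.F. and Zhang, L.W., *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim. 27 (2017), 67–90.

[3] Eckstein, J. and Silva, P.J.S., *A practical relative error criterion for augmented Lagrangians*, Math. Program. 141 (2013), 319–348.

[4] Epelman, M. and Freund, R.M., *Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system*, Math. Program. 88 (2000), 451–485.

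[5] Graves, L.M., *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114.

[6] Jiang, X., *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035, 2026.

[7] Kim, D. and Fessler, J.A., *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl. 188 (2021), 192–219.

[8] Lan, G. and Monteiro, R.D.C., *Iteration-complexity of first-order augmented Lagrangian methods for convex programming*, Math. Program. 155 (2016), 511–547.

[9] Liu, Y.-J., Sun, D.F. and Toh, K.C., *An implementable proximal point algorithmic framework for nuclear norm minimization*, Math. Program. 133 (2012), 399–436. Numbering follows the revision of October 2010.

[10] Lu, M. and Qu, Z., *An adaptive proximal point algorithm framework and application to large-scale optimization*, arXiv:2008.08784, 2020.

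[11] Nesterov, Y.E., Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.

[12] Ouyang, Y. and Xu, Y., *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021), 1–35.

[13] Rockafellar, R.T., *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877–898.

[14] Sujanani, A., Ghadimi, S. and Wolkowicz, H., *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170, 2026.
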